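\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{lmm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}

\begin{document}
\title{The Feasibility Governor Can Slow Down Exponentially\\ with the Prediction Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how long the Feasibility Governor (FG) for linear Model Predictive Control can take to reach its target. We construct one single-input plant, with rational data and box constraints on two outputs, on which longer horizons are exponentially worse. For every horizon $N\geq18$, the closed loop advances from rest by only $\Theta((3/5)^N)$ per sample toward all sufficiently distant targets in one of the two directions. The settling time can be exponential in $N$ even when horizon $N+2$ needs no governor and the classical command governor needs $O(N)$ samples. Exponential growth is shown to be the worst possible for every fixed problem with polyhedral constraints and algebraic data. For general real data, no function of the horizon bounds the growth.
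\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) selects each input by solving an Optimal Control Problem (OCP) over a horizon of $N$ samples. When stability is enforced through a terminal set \cite{mayne}, the OCP has no solution if the reference is too far away. The Feasibility Governor (FG) of Skibik et al.\ \cite{fg} removes this obstacle by replacing the target with the nearest reference for which the OCP is feasible. That reference equals the (admissible) target after finitely many samples \cite[Theorem 4]{fg}, but the theorem does not say how many.

There are good reasons to expect that a longer horizon helps. The feasible sets grow with $N$. At $N=0$ the scheme is a Command Governor (CG) \cite{garone}, and from some horizon $N^*$ onward the target is accepted immediately. In the experiment of \cite{fg}, the FG with $N=10$ beats the CG, and its rise time is only about 37\% longer than that of MPC with $N^*=236$. One might therefore hope to strengthen finite-time convergence to a guarantee relative to the CG or to $N^*$.

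In this paper, we show that no such guarantee holds, even up to polynomial factors that depend on the plant. We give a fixed plant on which the closed loop can be computed exactly. For each $N\geq18$ and one of the two directions of travel, its speed toward out-of-reach targets is of order $(3/5)^N$. We then prove that the settling time is at most exponential in $N$ for every problem in the setting of \cite{fg} whose matrices have algebraic entries. A second construction shows that this arithmetic hypothesis cannot be dropped.

Several earlier results are related. The FG was extended to inner approximations of the feasible set in \cite{fgj}, and our upper bound quantifies the input-to-state stability argument given there. Later variants \cite{tsfg,convens} use other update rules and are not covered by our examples. We know of no earlier estimate of how the settling time of the FG depends on $N$. For MPC for tracking, optimal performance is recovered as $N\to\infty$ on a fixed compact constraint set when the offset cost is suitably scaled \cite{koehler}; our concern is instead the range $N<N^*$. The closest antecedent of our construction is an example in economic MPC due to M\"uller and Gr\"une \cite[Example 4]{mg}, see also \cite{schwenkel}. On a system with three states and four transitions, every plan of odd length starts by waiting, so the closed loop waits forever. We borrow this parity mechanism. The new step is to produce it with linear dynamics, convex constraints and a stabilizing MPC, for both parities, and with a first move that vanishes exponentially. Waiting forever is impossible here by \cite{fg}.

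\textit{Notation:} The Euclidean norm is $\|\cdot\|$, and $\|x\|_P^2=x^TPx$. A polynomial or formal power series $a(s)=\sum_j a_js^j$ is identified with its coefficients, with $a_j=0$ for $j<0$. Thus $(a\sigma)_j=\sum_i a_i\sigma_{j-i}$. We write $\|a\|_1=\sum_j|a_j|$. Finally, $\chi_j$ is $1$ for even $j$ and $0$ for odd $j$, and $\rho=3/5$.

\section{Problem Setting}

We work in the setting of \cite{fg}. The plant is
\begin{subequations}\label{eq:plant}
\begin{align}
x_{k+1}&=Ax_k+Bu_k,\\
y_k&=Cx_k+Du_k\in\mc Y,\\
z_k&=Ex_k+Fu_k,
\end{align}
\end{subequations}
where $x_k\in\reals^{n_x}$, $u_k\in\reals^{n_u}$, and $z_k\in\reals^{n_v}$ should track a constant target $r$.

\begin{ass}\label{ass:plant}
System \eqref{eq:plant} is stabilizable, and for each $v\in\reals^{n_v}$ it has exactly one equilibrium $(\bar x_v,\bar u_v)=(G_xv,G_uv)$ with $z=v$.
\end{ass}

\begin{ass}\label{ass:set}
The polyhedron $\mc Y=\{y~|~Yy\leq h\}$ is bounded and has the origin in its interior.
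\end{ass}

For a fixed $\epsilon\in(0,1)$, the admissible references are
\begin{equation*}
\mc R_\epsilon=\{v~|~C\bar x_v+D\bar u_v\in(1-\epsilon)\mc Y\},
\end{equation*}
and $r^\star$ denotes the point of $\mc R_\epsilon$ nearest to $r$.\medskip

\noindent\textbf{Objective:} With the plant, constraints and weights held fixed, determine how fast the time needed by the FG to reach $r^\star$ can grow with the horizon.

\section{Control Strategy}

For a state $x$ and a reference $v$, let $J(x,v)$ be the value of the OCP
\begin{subequations}\label{eq:ocp}
\begin{align}
\min_{\xi,\mu}~&\|\xi_N-\bar x_v\|_P^2+\sum_{i=0}^{N-1}\ell(\xi_i,\mu_i,v)\\
\mathrm{s.t.}~~&\xi_0=x,\quad(\xi_N,v)\in\mc T,\\
&\xi_{i+1}=A\xi_i+B\mu_i,\quad 0\leq i<N,\\
&C\xi_i+D\mu_i\in\mc Y,\quad 0\leq i<N,
\end{align}
\end{subequations}
where $\ell(x,u,v)=\|x-\bar x_v\|_Q^2+\|u-\bar u_v\|_R^2$.

\begin{ass}\label{ass:cost}
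$R\succ0$, $Q\succeq0$, and $(A,Q)$ is detectable.
\end{ass}

As in \cite{fg}, $P$ and $K$ are the Riccati matrix and gain of the linear quadratic regulator. The terminal set $\mc T$ consists of the pairs $(x,v)$ with $v\in\mc R_\epsilon$ from which the law $u=\bar u_v-K(x-\bar x_v)$ satisfies the constraints forever. Finitely many of these inequalities determine $\mc T$ \cite{gt}. Since $A-BK$ is Schur and $\epsilon\mc Y$ contains a ball around the origin, there is $\delta>0$ such that
\begin{equation}\label{eq:tube}
v\in\mc R_\epsilon,~\|x-\bar x_v\|\leq\delta\quad\Longrightarrow\quad(x,v)\in\mc T.
\end{equation}

Let $\Gamma_N$ be the polyhedron of pairs $(x,v)$ for which \eqref{eq:ocp} is feasible, so that $\mc T=\Gamma_0\subseteq\Gamma_1\subseteq\cdots$. Let $\kappa(x,v)$ be the first optimal input, or the terminal law if $N=0$. By the standard shifting argument \cite{mayne}, if $(x,v)\in\Gamma_N$ and $x^+=Ax+B\kappa(x,v)$, then $(x^+,v)\in\Gamma_N$ and
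\begin{equation}\label{eq:descent}
J(x^+,v)\leq J(x,v)-\ell(x,\kappa(x,v),v).
\end{equation}

The governed closed loop is $u_k=\kappa(x_k,v_k)$ with
\begin{equation}\label{eq:fg}
v_k=\operatorname*{arg\,min}_{v\in\mc R_\epsilon}\left\{\|v-r\|^2~|~(x_k,v)\in\Gamma_N\right\}.
\end{equation}
The case $N=0$ is the CG. Since $v_k$ remains feasible at time $k+1$, the reference stays at $r^\star$ once it gets there. We call
\begin{equation*}
t_N(x_0,r)=\min\{k\geq0~|~v_k=r^\star\}
\end{equation*}
the \emph{settling time}. We abbreviate $t_N(r)=t_N(0,r)$ and let $N^*(r)$ be the least $N$ with $t_N(r)=0$.

\section{A Slow Plant}

\subsection{Plant Design}

All our examples are \emph{delay lines}, with scalar input and
\begin{equation*}
x_k=(u_{k-1},\dots,u_{k-n}),\qquad z_k=u_{k-1}.
\end{equation*}
The constraints act on the increments $w_k=u_k-u_{k-1}$. To a polynomial $a$ of degree $m<n$ we associate the output
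\begin{equation}\label{eq:output}
y^a_k=a_0w_{k-m}+a_1w_{k-m+1}+\dots+a_mw_k.
\end{equation}
Finitely many such outputs are confined to compact intervals $\mc I_a$ with $0$ in their interiors.

We take $Q=I$ and $R=1$. Assumptions~\ref{ass:plant}--\ref{ass:cost} hold, and $\mc R_\epsilon=\reals$ because the outputs vanish at every equilibrium. The Riccati matrix is $P=\mathrm{diag}(n,n-1,\dots,1)$, so $B^TPA=0$ and $K=0$. The terminal law therefore holds $u=v$.

The main example has $n=13$, the polynomials
\begin{subequations}\label{eq:example}
\begin{align}
c(s)&=\tfrac1{32}(1+s)(3-s)^2(5+3s)\nonumber\\
&=\tfrac1{32}(45+42s-16s^2-10s^3+3s^4),\\
b(s)&=3+3s^2+4s^4+4s^6-4s^7-4s^8,
\end{align}
and two outputs, associated with $c$ and the product $bc$:
\begin{equation}
(y^c_k,\,y^{bc}_k)\in[-1,1]\times[-22,10].
\end{equation}
\end{subequations}

\subsection{Properties}

Since $c(-1)=0$, the increments $1,0,1,0,\dots$ produce the same steady output as the constant increment $1/2$. The remaining zeros of $c$ make the farthest-reaching plan approach this alternating pattern. For negative targets and odd $N$, the plan has one sample to spare. Placing that sample first gains an exponentially small distance. The FG insists on this gain and leaves the MPC with a single feasible plan. Only the tiny first move is applied, and the situation repeats. The second output creates the same effect for positive targets and even $N$.

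As a result, the speed of the closed loop is of order $\rho^N$ (Theorem~\ref{thm:lower}). No problem with algebraic data is more than exponentially slow (Theorem~\ref{thm:upper}), whereas real data allow any growth along a subsequence of horizons (Theorem~\ref{thm:real}). The effect is absent from delay lines whose cruising speed is limited only by a plain rate bound (Proposition~\ref{prp:rate}).

\section{Theoretical Analysis}

We first reduce the closed loop of a delay line to one linear program, and then prove the results in the order just listed.

\subsection{Plans That Repeat}

Consider a delay line with $x_0=0$, and set $u_k=0$ for $k<0$. At time $k$, a candidate $(\mu,v)$ continues the past inputs by $\mu_0,\dots,\mu_{N-1},v,v,\dots$. Read the increments of this sequence backward in time:
\begin{equation*}
\sigma_j=w_{k+N-j}.
\end{equation*}
Then $\sigma_j=0$ for $j<0$, and the entries with $j>N$ are past increments. The \emph{plan} $(\sigma_0,\dots,\sigma_N)$ is in bijection with $(\mu,v)$. Its first move is $\sigma_N$, and
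\begin{equation}\label{eq:reach}
v=u_{k-1}+\sigma_0+\dots+\sigma_N.
\end{equation}
The predicted value of \eqref{eq:output} at time $k+i$ is $(a\sigma)_{N+m-i}$. Hence the constraints of \eqref{eq:ocp}, including the terminal one, say that for every output
\begin{equation}\label{eq:conv}
(a\sigma)_j\in\mc I_a,\qquad j\leq N+\deg a.
\end{equation}
Those with $j\leq N$ do not involve the past.

\begin{lmm}\label{lmm:repeat}
Let $(\sigma_0,\dots,\sigma_N)$ be a plan with sum $d$ and first move $\eta=\sigma_N>0$. Suppose that
\begin{itemize}
\item[(i)] it is the unique maximizer of the sum subject to the constraints \eqref{eq:conv} with $j\leq N$;
\item[(ii)] it satisfies all of \eqref{eq:conv} whenever $\sigma_j\in[0,\eta]$ for $j>N$.
\end{itemize}
Then, for $r\geq d$, we have $t_N(r)=\lceil(r-d)/\eta\rceil$, and $z_k=k\eta$ for $0\leq k\leq t_N(r)$.
\end{lmm}
\begin{proof}
Assume $w_0=\dots=w_{k-1}=\eta$, which is vacuous for $k=0$. By \eqref{eq:reach}, (i) and (ii), the feasible references at time $k$ form an interval with right endpoint $k\eta+d$. If $k\eta+d<r$, the FG selects this endpoint. By (i), the OCP then has exactly one feasible point, so $w_k=\eta$ and the induction continues. At the first $k$ with $k\eta+d\geq r$, the interval also contains $v_{k-1}<r$ (or $0\leq r$, if $k=0$). It therefore contains $r$, and $v_k=r$.
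\end{proof}

To verify (i) we change variables. For a polynomial $c$ with $c_0\neq0$, let
\begin{equation}\label{eq:lambda}
p=c\sigma,\qquad\lambda(s)=\frac1{(1-s)c(s)}.
\end{equation}
The map from the plan to $(p_0,\dots,p_N)$ is triangular and invertible. Comparing the coefficients of $s^N$ in $\sigma/(1-s)=\lambda p$ gives
\begin{equation}\label{eq:dual}
\sum_{j=0}^N\sigma_j=\sum_{j=0}^N\lambda_{N-j}\,p_j.
\end{equation}

\subsection{Exponential Lower Bound}

In this subsection $b$ and $c$ are given by \eqref{eq:example}. The first step is to compute $\lambda$.

\begin{lmm}\label{lmm:lambda}
The even-indexed coefficients of $\lambda$ are positive and increase strictly to $1$. The odd-indexed ones satisfy $\rho^j/13\leq\lambda_j\leq\rho^j/6$. For all $j\geq0$, $|\lambda_j-\chi_j|\leq\rho^{j+1}$.
\end{lmm}
\begin{proof}
Let $\varphi(s)=(3-s)^2(5+3s)$. Then
\begin{align*}
\varphi(-s)&=32+(13+3s)(1-s^2),\\
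\varphi(s)\varphi(-s)&=(9-s^2)^2(25-9s^2).
\end{align*}
With $\beta(s)=32/[(9-s)^2(25-9s)]$, it follows that
\begin{equation*}
\lambda(s)=\frac{32}{(1-s^2)\varphi(s)}=\Big(\frac{32}{1-s^2}+13+3s\Big)\beta(s^2).
\end{equation*}
In terms of coefficients,
\begin{gather}
\lambda_{2i+1}=3\beta_i,\qquad\lambda_{2i}=13\beta_i+32\sum_{l\leq i}\beta_l,\label{eq:coeff}\\
\beta_i=\frac{32}{2025}\,\rho^{2i}\sum_{l=0}^i(l+1)\Big(\frac{25}{81}\Big)^l.\label{eq:beta}
\end{gather}
The last sum lies between $1$ and $(81/56)^2$. Thus $\frac{32}{2025}\rho^{2i}\leq\beta_i\leq\frac1{30}\rho^{2i}$, which gives the claims for odd $j$.

Since $\beta_i\geq\rho^2\beta_{i-1}$, we have $\lambda_{2i}-\lambda_{2i-2}=45\beta_i-13\beta_{i-1}>0$. The limit of $\lambda_{2i}$ is $32\beta(1)=1$, and
\begin{equation*}
0<1-\lambda_{2i}\leq32\sum_{l>i}\beta_l\leq\frac{32}{30}\cdot\frac9{16}\,\rho^{2i}=\rho^{2i+1}.\qedhere
\end{equation*}
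\end{proof}

For even $N$ we consider positive targets. For odd $N$ we consider negative targets and change the sign of all signals. This makes the target positive and replaces $\mc I_{bc}$ by $[-10,22]$. With this convention, define for $0\leq j\leq N$
\begin{equation}\label{eq:plan}
\sigma_j=\begin{cases}\lambda_j,&N\text{ odd},\\
\lambda_j-\lambda_{j-2}+\lambda_{j-3},&N\text{ even}.\end{cases}
\end{equation}
All these entries are positive by Lemma~\ref{lmm:lambda} and $\lambda_0=32/45$. By \eqref{eq:lambda},
\begin{equation}\label{eq:pattern}
(p_0,\dots,p_N)=\begin{cases}(1,1,1,1,\dots,1),&N\text{ odd},\\(1,1,0,1,\dots,1),&N\text{ even}.\end{cases}
\end{equation}
The next two lemmas check the hypotheses of Lemma~\ref{lmm:repeat}.

\begin{lmm}\label{lmm:feasible}
For $N\geq18$, the plan \eqref{eq:plan} satisfies (ii).
\end{lmm}
\begin{proof}
Let $\sigma_j\in[0,\sigma_N]$ for $j>N$. For either parity, Lemma~\ref{lmm:lambda} shows that $(\sigma_{N-3},\sigma_{N-2},\dots)$ differs entrywise from $(1,0,1,0,0,\dots)$ by at most
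\begin{equation}\label{eq:close}
\rho^{N-2}+\rho^{N-4}+\rho^{N-5}\leq2\rho^{13}.
\end{equation}
Since $\|c\|_1=29/8$ and $\frac{29}8\cdot2\rho^{13}<0.01$, the sequence $(p_{N+1},p_{N+2},\dots)$ is entrywise within $0.01$ of
\begin{equation}\label{eq:head}
\tfrac1{32}(-13,-10,3,0,0,\dots).
\end{equation}
Together with \eqref{eq:pattern}, this gives $|p_j|\leq1$ and $|(bp)_j|\leq\|b\|_1=22$ for all $j$. One bound on $bp$ remains to be checked.

For odd $N$ we need $(bp)_j\geq-10$. Write
\begin{align*}
(bp)_j={}&[3p_j+3p_{j-2}+4p_{j-4}+4p_{j-6}]\\&-4p_{j-7}-4p_{j-8}.
\end{align*}
The bracket contains at most one of $p_{N+1}$ and $p_{N+2}$. It is therefore at least $-4\cdot\frac{13}{32}-0.14>-2$. The other two terms sum to at least $-8$.

For even $N$ we need $(bp)_j\leq10$. Write
\begin{align*}
(bp)_{j+6}&=3p_{j+6}+3p_{j+4}+4\Delta_j,\\
\Delta_j&=p_{j+2}+p_j-p_{j-1}-p_{j-2}.
\end{align*}
It suffices to show $\Delta_j\leq1$. For $j\leq0$, \eqref{eq:pattern} gives $\Delta_j\in\{0,1\}$. For $1\leq j\leq N+1$, it gives $p_{j-1}+p_{j-2}\geq1$, so $\Delta_j\leq1$. For $j\geq N+2$, \eqref{eq:head} gives $\Delta_j\leq\frac3{32}+\frac{23}{32}+0.04<1$.
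\end{proof}

\begin{lmm}\label{lmm:optimal}
For $N\geq18$, the plan \eqref{eq:plan} satisfies (i).
\end{lmm}
\begin{proof}
The plan is feasible by Lemma~\ref{lmm:feasible}. Every competing plan has $p_j\leq1$ for $j\leq N$, and all weights in \eqref{eq:dual} are positive. For odd $N$, the claim follows from \eqref{eq:pattern}.

For even $N$, every competing plan also satisfies
\begin{equation*}
(bp)_6=4p_0+4p_2+3p_4+3p_6\leq10.
\end{equation*}
Rewrite the right side of \eqref{eq:dual} as
\begin{multline*}
\tfrac14\lambda_{N-2}(bp)_6+(\lambda_N-\lambda_{N-2})p_0\\
+\sum_{j\in\{4,6\}}\big(\lambda_{N-j}-\tfrac34\lambda_{N-2}\big)p_j
+\sum_{j\notin\{0,2,4,6\}}\lambda_{N-j}p_j,
\end{multline*}
where $0\leq j\leq N$. All these coefficients are positive by Lemma~\ref{lmm:lambda}. The expression is thus maximal exactly when $(bp)_6=10$ and $p_j=1$ for $j\neq2$. These equations force $p_2=0$, which is \eqref{eq:pattern}.
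\end{proof}

We can now describe the closed loop exactly.

\begin{thm}[Exponential Slowdown]\label{thm:lower}
Consider the delay line \eqref{eq:example} with $x_0=0$. For every $N\geq18$ there are numbers $d_N$ and $\eta_N$ with
\begin{equation*}
|d_N-N/2|\leq2,\qquad\rho^N/13\leq\eta_N\leq3\rho^N,
\end{equation*}
such that the following hold.
\begin{itemize}
\item[(a)] If $(-1)^Nr\geq d_N$, then
\begin{equation}\label{eq:exact}
t_N(r)=\left\lceil\frac{|r|-d_N}{\eta_N}\right\rceil,
\end{equation}
and $|z_k|=k\eta_N$ for $0\leq k\leq t_N(r)$.
\item[(b)] For $r=(-1)^N(d_N+\frac12)$,
\begin{equation*}
t_N(r)\geq\tfrac16(5/3)^N,\qquad t_{N+2}(r)=0.
\end{equation*}
\item[(c)] The CG satisfies $t_0(r)\leq104|r|+13$ for every $r$.
\end{itemize}
\end{thm}
\begin{proof}
Let $d_N$ be the sum of the plan \eqref{eq:plan} and let $\eta_N=\sigma_N$. By \eqref{eq:dual}, $d_N$ is the sum of $\lambda_0,\dots,\lambda_N$, with $\lambda_{N-2}$ omitted if $N$ is even. The estimate of $d_N$ follows from $\sum_j|\lambda_j-\chi_j|\leq3/2$. For odd $N$ we have $\eta_N=\lambda_N$, and for even $N$
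\begin{equation*}
\lambda_{N-3}\leq\eta_N\leq\rho^{N-1}+\rho^{N-3}/6\leq3\rho^N.
\end{equation*}
Lemma~\ref{lmm:lambda} now gives the estimate of $\eta_N$. Part (a) follows from Lemmas~\ref{lmm:repeat}, \ref{lmm:feasible} and \ref{lmm:optimal}.

The first claim in (b) is a case of (a). The plan for horizon $N+2$ extends the plan for horizon $N$ by two positive entries, one of which exceeds $1/2$ by \eqref{eq:close}. Hence $d_{N+2}>d_N+\frac12$. At $x_0=0$ and horizon $N+2$, both $0$ and $(-1)^Nd_{N+2}$ are feasible references, and so is $r$, which lies between them.

For (c), we have $u_k=v_k$, and $v_k$ moves monotonically from $0$ toward $r$. Since $\|c\|_1<8$ and $\|bc\|_1\leq22\cdot\frac{29}8<80$, increments of magnitude at most $1/8$ satisfy both constraints. A step of size $1/8$ is therefore feasible whenever the previous $12$ increments have magnitude at most $1/8$. Thus any $13$ consecutive samples before $t_0(r)$ advance the reference by at least $1/8$, and $t_0(r)\leq13(8|r|+1)$.
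\end{proof}

\begin{rmk}
The slowdown survives three changes to the example. First, any diagonal $Q\succeq0$ and any $R>0$ give $K=0$, which is all we used about the weights. Second, $\mc R_\epsilon$ can be made compact by adding a bound $|u_k|\leq u_{\max}$ with $(1-\epsilon)u_{\max}\geq|r|$. The plans used before $t_N(r)$ stay between $0$ and $r$, so they remain feasible and uniquely optimal. Third, the direction need not depend on $N$. For two decoupled copies of the plant with target $(r,-r)$, both \eqref{eq:ocp} and \eqref{eq:fg} separate. The settling time is then at least \eqref{eq:exact} for every $N\geq18$ with $d_N\leq|r|$.
\end{rmk}

\subsection{Exponential Upper Bound}

We return to the general plant \eqref{eq:plant} and add one hypothesis, which holds in particular for rational data.

\begin{ass}\label{ass:alg}
The entries of $A,B,C,D,Y,Q,R$ are algebraic numbers.
\end{ass}

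\begin{lmm}\label{lmm:lipschitz}
Under Assumptions~\ref{ass:plant}--\ref{ass:alg}, there is $L_0$ such that, for every $N$, $\sqrt J$ is Lipschitz on $\Gamma_N$ with constant $L_0^{N+1}$.
\end{lmm}
\begin{proof}
Write the constraints of \eqref{eq:ocp} as $M\nu\leq\bar h(x,v)$ with $\nu=(\xi,\mu)$, splitting each equation into two inequalities. The Lipschitz constant of the affine map $\bar h$ is independent of $N$.

We first recall Hoffman's error bound \cite{hoffman}. Let $\nu$ be feasible for $(x,v)$, and let $\nu'$ be its projection onto the feasible set for $(x',v')\in\Gamma_N$. Then $\nu-\nu'=M_I^T\psi$, where $\psi\geq0$ and $M_I$ consists of linearly independent rows active at $\nu'$. Consequently
\begin{equation*}
\|\nu-\nu'\|^2=\psi^TM_I(\nu-\nu')\leq\|\psi\|\,\|\bar h(x,v)-\bar h(x',v')\|.
\end{equation*}
If $\varsigma$ is the least singular value of $M_I$, then $\varsigma\|\psi\|\leq\|\nu-\nu'\|$, and so
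\begin{equation}\label{eq:hoffman}
\|\nu-\nu'\|\leq\varsigma^{-1}\|\bar h(x,v)-\bar h(x',v')\|.
\end{equation}

We bound $\varsigma$ by the usual field norm argument. The matrix $P$ is the unique positive semidefinite solution of a Riccati equation with algebraic coefficients. By the Tarski--Seidenberg theorem, $P$ and $K$ have algebraic entries. The terminal inequalities act on $\xi_N$ through finitely many matrices $Y(C-DK)(A-BK)^i$. Hence the entries of $M$ lie in a finite set of algebraic numbers that does not depend on $N$. Let $g$ be the degree of the field they generate, and let $q$ be a positive integer whose product with each of them is an algebraic integer.

Each row and column of $M$ has a bounded number of nonzero entries. Thus there is $\bar m\geq1$, independent of $N$, that bounds the spectral norms of all $g$ conjugates of $M$. If $M_I$ has $l$ rows, it has a nonsingular $l\times l$ submatrix $M'$. The field norm of $q^l\det M'$ is a nonzero integer, so
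\begin{equation*}
1\leq q^{lg}\,\bar m^{l(g-1)}|\det M'|.
\end{equation*}
It follows that
\begin{equation*}
\varsigma\geq|\det M'|\,\bar m^{-(l-1)}\geq(q\bar m)^{-lg},
\end{equation*}
where $l\leq(N+1)(n_x+n_u)$.

Finally, the square root of the objective of \eqref{eq:ocp} is a seminorm of $(\nu,v)$ with Lipschitz constant $O(\sqrt{N+1})$. Take $\nu$ optimal in \eqref{eq:hoffman} and use $\nu'$ as a candidate for $(x',v')$. Exchanging the two pairs completes the proof.
\end{proof}

\begin{thm}[Settling Time Bound]\label{thm:upper}
Under Assumptions~\ref{ass:plant}--\ref{ass:alg}, there is $\Lambda$ such that, for every $N\geq0$, every $r$, and every $x_0$ for which \eqref{eq:fg} is feasible,
\begin{equation*}
t_N(x_0,r)\leq\Lambda^{N+1}\left(\|x_0-\bar x_{v_0}\|+\|v_0-r\|^2\right).
\end{equation*}
If $n_v=1$, the same bound holds without the square, and $t_N(r)\leq\Lambda^{N+1}|r|$.
\end{thm}
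\begin{proof}
By detectability, choose $H$ such that $A_H=A-HQ$ is Schur, and $S\succ0$ with $A_H^TSA_H=S-2I$. For fixed $v$, the error $e=x-\bar x_v$ obeys $e^+=A_He+HQe+B(u-\bar u_v)$. Young's inequality gives a constant $\alpha_0>0$ with
\begin{equation*}
\|e^+\|_S^2\leq\|e\|_S^2-\|e\|^2+\alpha_0\ell(x,u,v).
\end{equation*}
Let $W=(\alpha_0J+\|e\|_S^2)^{1/2}$. By \eqref{eq:descent},
\begin{equation*}
W(x^+,v)^2\leq W(x,v)^2-\|e\|^2.
\end{equation*}
By Lemma~\ref{lmm:lipschitz}, $W$ is Lipschitz on $\Gamma_N$ with constant $L=L_1^{N+1}$, where $L_1$ is independent of $N$. Since $W(\bar x_v,v)=0$, we have $W(x,v)\leq L\|e\|$. Therefore $W(x^+,v)\leq W(x,v)-\|e\|/(2L)$. Along the closed loop, with $W_k=W(x_k,v_k)$ and $e_k=x_k-\bar x_{v_k}$,
\begin{equation}\label{eq:iss}
W_{k+1}\leq W_k-\frac{\|e_k\|}{2L}+L\|v_{k+1}-v_k\|.
\end{equation}

If $\|e_k\|<\delta$, then \eqref{eq:tube} makes every $v\in\mc R_\epsilon$ near $v_k$ feasible. In that case $v_k$ minimizes $\|v-r\|$ over $\mc R_\epsilon$ locally, hence globally, and $v_k=r^\star$. Thus $\|e_k\|\geq\delta$ for $k<t_N(x_0,r)$. Summing \eqref{eq:iss} over $k<t$, for any integer $t\leq t_N(x_0,r)$, gives
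\begin{equation}\label{eq:sum}
t\leq\bar L\Big(\|e_0\|+\sum_{k<t}\|v_{k+1}-v_k\|\Big),\quad\bar L=\frac{2L^2}\delta.
\end{equation}

Since $v_{k+1}$ is the projection of $r$ onto a convex set containing $v_k$,
\begin{equation*}
\|v_{k+1}-v_k\|^2\leq\|v_k-r\|^2-\|v_{k+1}-r\|^2.
\end{equation*}
The sum in \eqref{eq:sum} is therefore at most $\sqrt t\,\|v_0-r\|$, which yields $t\leq2\bar L\|e_0\|+\bar L^2\|v_0-r\|^2$. If $n_v=1$, then $v_{k+1}$ lies between $v_k$ and $r$, so the sum is at most $|v_0-r|$. If also $x_0=0$, then $v_0$ lies between $0$ and $r$. All three claims follow for $\Lambda$ large enough.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} match up to the base of the exponential.

\subsection{Arbitrary Real Data}

To defeat the upper bound, we let the first move oscillate as a function of $N$ and choose a frequency for which it is occasionally very close to zero.

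\begin{thm}[Arbitrary Slowdown]\label{thm:real}
For every function $f:\mathbb N\to(0,\infty)$ there is a delay line with seven states, three constrained outputs and real coefficients such that, for the target $r=N$, we have $t_N(r)\geq f(N)$ for infinitely many $N$.
\end{thm}
\begin{proof}
For $\theta\in(\pi/6,\pi/3)$, let $\zeta=e^{\mathrm i\theta}/10$ and
\begin{equation*}
c(s)=(1+s)(1-\zeta s)(1-\bar\zeta s).
\end{equation*}
The series $1/[(1-\zeta s)(1-\bar\zeta s)]$ begins with $1+\frac15(\cos\theta)s$, and its $l$th coefficient has magnitude at most $(l+1)10^{-l}$. The number $\lambda_j$ in \eqref{eq:lambda} is the sum of these coefficients over $l\leq j$ of the same parity as $j$. Hence $\lambda_j\in[0.96,1.04]$ for even $j$ and $\lambda_j\in[0.09,0.18]$ for odd $j$. Let $\lambda_{\rm e}$ and $\lambda_{\rm o}$ be the limits along even and odd $j$, and set
\begin{equation*}
\gamma=\lambda_{\rm o}/(\lambda_{\rm e}-\lambda_{\rm o})\in(0.09,0.25).
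\end{equation*}
With $b'=1+\gamma s-s^2$ and $b''=1+s-s^3$, impose
\begin{equation*}
(y^c,y^{b'c},y^{b''c})\in[-1,1]\times[-3,1]\times[-3,2-\gamma].
\end{equation*}
Our plan consists of the first $N+1$ coefficients of
\begin{equation*}
\hat\sigma=(1-\gamma s+\gamma s^2)\lambda,
\end{equation*}
so that $(p_0,\dots,p_N)=(1,1-\gamma,1,\dots,1)$.

\emph{Choice of $\theta$.} By the definition of $\gamma$, $\hat\sigma_j$ tends to $0$ along odd $j$ and to $\lambda_{\rm e}+\lambda_{\rm o}\leq1.22$ along even $j$. The contributions of the poles $\pm1$ therefore cancel at odd indices. Partial fractions give, for odd $N$,
\begin{equation*}
\hat\sigma_N=2\,\mathrm{Re}(\alpha\zeta^N),\qquad
\alpha=\frac{1-\gamma\zeta^{-1}+\gamma\zeta^{-2}}{(1-\zeta^{-2})(1-\bar\zeta/\zeta)}.
\end{equation*}
Here $\alpha$ is continuous in $\theta$, and it is nonzero because its numerator has magnitude at least $90\gamma-1$. On any subinterval, the phase $N\theta+\arg\alpha$ varies by more than $2\pi$ once $N$ is large. Then $\hat\sigma_N$ takes both signs there, and so it takes arbitrarily small positive values. For each $N_1$, the set
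\begin{equation*}
\{\theta~|~0<\hat\sigma_N<1/f(N)\text{ for some odd }N\geq N_1\}
\end{equation*}
is thus open and dense. By Baire's theorem, some $\theta$ lies in all these sets. Fix it, and let $N$ be any sufficiently large odd integer with $0<\eta=\hat\sigma_N<1/f(N)$.

\emph{Hypothesis (ii).} As $N$ grows, $\sigma_{N-2}$, $\sigma_N$ and all past entries in $[0,\eta]$ tend to zero, while $\sigma_{N-1}$ tends to $\lambda_{\rm e}+\lambda_{\rm o}$. Since $|c_2|,|c_3|\leq0.17$, we obtain $|p_j|\leq1/4$ for all $j>N$. Thus $|p_j|\leq1$ for all $j$, which also gives the two lower bounds $-3$. For the upper bounds,
\begin{equation*}
(b'p)_j\leq\begin{cases}1,&j\leq1,\\2\gamma,&2\leq j\leq N,\\\frac12+\gamma,&j>N,\end{cases}
\end{equation*}
and
\begin{equation*}
(b''p)_j\leq\begin{cases}2-\gamma,&j\leq2,\\1+\gamma,&3\leq j\leq N,\\\frac32,&j>N.\end{cases}
\end{equation*}
All are admissible because $\gamma<1/4$.

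\emph{Hypothesis (i).} For any plan, the right side of \eqref{eq:dual} equals
\begin{multline*}
\eta p_0+(\lambda_{N-1}-\lambda_{N-2})(b'p)_1\\
+\lambda_{N-2}(b''p)_2+\sum_{j=3}^N\lambda_{N-j}p_j,
\end{multline*}
where $(b'p)_1=p_1+\gamma p_0$ and $(b''p)_2=p_2+p_1$. All coefficients are positive. Our plan attains the upper bound on every term, and these equalities determine $p_0,\dots,p_N$.

The sum of the plan is at most $\sum_{j\leq N}\lambda_j\leq0.61(N+1)\leq N-1$. Lemma~\ref{lmm:repeat} with $r=N$ gives $t_N(r)\geq1/\eta>f(N)$.
\end{proof}

\subsection{Plain Rate Limits}

The examples use zeros of the constraint that limits the cruising speed. For contrast, the following application of a standard turnpike argument (cf.\ \cite{gruene}) shows what happens when there are none.

\begin{prp}\label{prp:rate}
Suppose that one output of a delay line is $w_k$, with upper bound $\omega$, and that all other bounds hold strictly when $w\equiv\omega$. Then there are $N_0$ and $k_0$ such that
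\begin{equation*}
t_N(r)\leq\max\{N^*(r)-N,0\}+k_0
\end{equation*}
for all $N\geq N_0$ and $r>0$.
\end{prp}
\begin{proof}
By convexity and compactness, there is $\tau>0$ such that the other bounds hold on every window of $n$ increments lying within $\tau$ of a constant in $[0,\omega]$. Call $\sum_{j=0}^N(\omega-\sigma_j)$ the deficit of a feasible plan; its terms are nonnegative. Ramping slowly up to $\omega$ and back down gives, for all large $N$, a feasible plan at $x_0=0$ with deficit at most a constant $d_0$.

While $v_k<r$, the reference $v_k$ is the largest feasible one, so the MPC plan has minimal deficit. Suppose this deficit is at most $d_0$. Then at most $d_0/\tau$ entries differ from $\omega$ by more than $\tau$. For large $N$, some $2n$ consecutive entries among $\sigma_0,\dots,\sigma_{N-1}$ are therefore within $\tau$ of $\omega$. Remove the applied move $\sigma_N$ and insert $\omega$ in the middle of these entries. The result is a feasible plan at time $k+1$ that has deficit at most $d_0$ and reaches $v_k+\omega$.

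By induction, $v_k\geq\min\{r,(N+1+k)\omega-d_0\}$. Since $v_k\leq r\leq(N^*(r)+1)\omega$, the claim holds with $k_0=\lceil d_0/\omega\rceil$.
\end{proof}

\section{Numerical Examples}

Table~\ref{tab:times} evaluates \eqref{eq:coeff}, \eqref{eq:beta} and \eqref{eq:exact} for the plant \eqref{eq:example} and the single target $r=-30$. The entries are rounded values of these formulas, not simulation results. By Theorem~\ref{thm:lower}(c), the CG settles within $3133$ samples. The FG becomes slower by many orders of magnitude as the horizon grows, until the target comes within reach.

\begin{table}[h]
\centering
\caption{Settling time of the FG for $r=-30$.}
\label{tab:times}
\begin{tabular}{|c|c|c|c|}\hline
$N$&$d_N$&$\eta_N$&$t_N(r)$\\\hline
19&$9.69$&$1.0\times10^{-5}$&$2.0\times10^{6}$\\\hline
39&$19.69$&$3.7\times10^{-10}$&$2.8\times10^{10}$\\\hline
59&$29.69$&$1.3\times10^{-14}$&$2.3\times10^{13}$\\\hline
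61&$30.69$&--&$0$\\\hline
\end{tabular}
\end{table}

The exponential rate relies on the exact relations $c(-1)=0$ and $\varphi(1)=\varphi(-1)$, and we do not claim that it is generic. A large constant loss needs less tuning. Take the three-state delay line with the single constraint $|y^c|\leq1$, where
\begin{equation*}
c(s)=(1+s)(1-\zeta s),\qquad0<\zeta\leq1/3.
\end{equation*}
All $\lambda_j$ are positive. For odd $N$, the plan $\sigma_j=\lambda_j$ has first move
\begin{equation*}
\eta=\zeta+\zeta^3+\dots+\zeta^N=\zeta\lambda_{N-1}\leq3/8.
\end{equation*}
With past entries in $[0,\eta]$, we have $p_{N+1}=\sigma_{N+1}-\zeta\eta$ and $|p_j|\leq2\eta$ for $j\geq N+2$. Lemma~\ref{lmm:repeat} therefore applies. At every odd horizon, the FG approaches distant targets at less than $2\zeta/(1+\zeta)$ times the admissible constant speed $1/c(1)$.

\section{Conclusions}

This paper showed that the finite-time convergence of the FG cannot be strengthened to a bound polynomial in the horizon and the distance to the target, even for one fixed single-input plant. For algebraic data, exponential growth in the horizon is attained and is never exceeded. For real data, the growth can be arbitrarily fast along a subsequence. In the examples, the cause is that the FG trades all the freedom of the MPC for a negligible gain in the reference. It remains open whether a slowdown that is unbounded in $N$ can occur on an open set of plants.

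\end{document}
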